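\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A-\arabic{assumption})}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathscr A}
\newcommand{\dd}{{\rm d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title[Free SDEs below $L^2$]{Well-posedness and non-uniqueness of free stochastic differential equations below $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the $L^2$ theory of free stochastic differential equations extends to heavy-tailed initial values. The coefficients are Lipschitz functions acting by functional calculus, and the noise has linear growth. For a self-adjoint initial value $U_0$ with finite moments of all orders below two, we prove global well-posedness whenever $\Theta(R)=1+\tau(\min(U_0^2,R^2))$ satisfies the Osgood condition $\int^\infty \dd R/(R\,\Theta(R))=\infty$. Conversely, for every nondecreasing $\Theta\ge1$ that violates this condition, the equation $dU=\sin(U)\,\dd W\,U+U\,\dd W\sin(U)$ has infinitely many weak solutions with different distributions, for some initial value whose truncated second moment is $O(\Theta)$. In particular, weak uniqueness holds for initial values in weak $L^2$, and can fail for an initial value that lies in $L^r$ for every $r<2$.
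\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free stochastic differential equations.}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and let $\{\A_t\}_{t\ge0}$ be an increasing family of von Neumann subalgebras. A \textit{free Brownian motion} for this filtration is an adapted self-adjoint process $W$ with $W_0=0$ such that $W_t-W_s$ is a centered semicircular element of variance $t-s$, free from $\A_s$. We consider the \textit{free stochastic differential equation} (SDE)
\begin{equation}\label{eq:sde}
dU_t=\alpha(U_t)\,\dd t+\sum_{i=1}^l\beta^i(U_t)\,\dd W_t\,\gamma^i(U_t),
\end{equation}
whose integral is that of Biane and Speicher \cite{BS1}.

The early results on \eqref{eq:sde} concern bounded solutions and locally operator Lipschitz coefficients \cite{BS2,CD,Kargin}. Wei and Yin \cite{WY1} let the solution live in the larger space $L^2(\A,\tau)$, and obtained global solutions from an $L^2$-Lipschitz condition and a Lyapunov condition. Jekel, Kemp and Nikitopoulos \cite{JKN} then developed noncommutative stochastic integration in $L^r$, where free Brownian motion is an integrator for $r\ge2$. For bounded initial values they solved \eqref{eq:sde} with locally Lipschitz scalar coefficients, and \cite{WY2} gives global solutions in that setting under growth conditions. To our knowledge, there is no well-posedness theory for \eqref{eq:sde} with unbounded noise coefficients and an initial value of infinite variance.

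For a classical or matrix SDE with locally Lipschitz coefficients, the tails of the initial value have no bearing on uniqueness, because one can condition on that value. No such conditioning is available for a free SDE. The space $L^2$ enters through the free It\^o isometry, and one may ask whether it is only a convenience. We show that, up to one logarithm, it is the true boundary of the theory.

\subsection{Global well-posedness below $L^2$.}

Write $\jb x=(1+x^2)^{1/2}$. The coefficients act by functional calculus and satisfy the following assumptions.

\begin{assumption}\label{A1}
The functions $\alpha,\beta^i,\gamma^i:\R\to\R$ are Lipschitz, and the diffusion kernel $\sigma(x,y)=\sum_i\beta^i(x)\gamma^i(y)$ is symmetric.
\end{assumption}

\begin{assumption}\label{A2}
There is $L>0$ with $\sum_i|\beta^i(x)\gamma^i(y)|\le L(\jb x+\jb y)$ for all $x,y\in\R$.
\end{assumption}

\begin{remark}
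For coefficients given by functional calculus, these are the hypotheses of \cite{WY1}. Symmetry makes the noise term self-adjoint. A Lipschitz function is Lipschitz in the $L^2$-norm by \eqref{eq:coupling} below. The converse follows by testing on multiples of a projection of small trace. Given \ref{A1}, the Lyapunov condition
\[
2\tau(U\alpha(U))+\Big(\sum_i\|\beta^i(U)\|_2\|\gamma^i(U)\|_2\Big)^2\le L_1\|U\|_2^2+L_2
\]
follows from \ref{A2} by integration, and implies \ref{A2} by testing on the distributions $\frac12(\delta_x+\delta_y)$. The more general maps allowed in \cite{WY1}, such as $U\mapsto\|U\|_2\mathbf 1$, need not have a meaning outside $L^2$, and we do not consider them.
\end{remark}

\begin{theorem}[{\cite[Theorem 1.4]{WY1}; see also \cite[Theorem 1.4]{WY2}}]\label{thm:WY}
Assume \ref{A1} and \ref{A2}. For every bounded self-adjoint $U_0\in\A_0$, equation \eqref{eq:sde} has a unique global $L^2$-continuous self-adjoint solution adapted to $W^*(U_0,W_s:s\le t)$.
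\end{theorem}

Let $L^{2-}=\bigcap_{1\le r<2}L^r(\A,\tau)$.

\begin{definition}\label{def:sol}
A \textit{solution} to \eqref{eq:sde} is an adapted self-adjoint process $\{U_t\}_{t\ge0}$, continuous in $L^r$ for every $1\le r<2$, such that for every $t$
\begin{equation}\label{eq:riemann}
\sum_k\sum_i\beta^i(U_{t_k})(W_{t_{k+1}}-W_{t_k})\gamma^i(U_{t_k})\longrightarrow U_t-U_0-\int_0^t\alpha(U_s)\,\dd s
\end{equation}
in $L^1$ as the mesh of the partition $\{t_k\}$ of $[0,t]$ tends to zero. It is \textit{strong} if $U_t$ is affiliated with $W^*(U_0,W_s:s\le t)$ for all $t$. A solution on some filtered space is a \textit{weak} solution. \textit{Weak uniqueness} means that the distribution of $U_0$ determines that of each $U_t$ among weak solutions.
\end{definition}

By the It\^o isometry, the solutions of Theorem \ref{thm:WY} are solutions in this sense. We measure the tails of a self-adjoint operator $U$ by its \textit{truncated second moment}
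\[
\Theta_U(R)=\tau\big(\min(U^2,R^2)\big),\qquad R\ge1,
\]
which is bounded exactly when $U\in L^2$. Our first result extends Theorem \ref{thm:WY}.

\begin{theorem}\label{thm:well}
Assume \ref{A1} and \ref{A2}. Let $U_0\in L^{2-}$ be self-adjoint and affiliated with $\A_0$, and suppose that
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{\dd R}{R\,(1+\Theta_{U_0}(R))}=\infty .
\end{equation}
Then \eqref{eq:sde} has a unique global solution with initial value $U_0$. This solution is strong, and weak uniqueness holds for the distribution of $U_0$.
\end{theorem}

The proof has three steps. A sewing argument in the manner of L\^e \cite{Le} shows that every solution has a local expansion in $L^{3/2}$. The expansion gives an It\^o formula, by which $(U_t+i)^{1/2}$ is an It\^o process in $L^2$. The equation for this square root has a local Lipschitz constant controlled by $\Theta_{U_0}$, and an Osgood argument concludes. The last step follows the pattern of Yudovich's theorem for slightly unbounded vorticity \cite{Yud}; see \cite{Erny} for a related use of Osgood's lemma in McKean--Vlasov equations.

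\subsection{Non-uniqueness for free SDEs.}

Our main result shows that \eqref{eq:osgood} is optimal. One equation suffices:
\begin{equation}\label{eq:sine}
dU_t=\sin(U_t)\,\dd W_t\,U_t+U_t\,\dd W_t\,\sin(U_t).
\end{equation}
It has no drift, its coefficients are real analytic, and it satisfies \ref{A1} and \ref{A2}. If the spectrum of $U_0\in L^{2-}$ lies in $2\pi\mathbb Z$, then the constant process is a solution.

\begin{theorem}\label{thm:non}
Let $\Theta:[1,\infty)\to[1,\infty)$ be nondecreasing with
\begin{equation}\label{eq:nonosgood}
\int_1^\infty\frac{\dd R}{R\,\Theta(R)}<\infty .
\end{equation}
There is a probability measure $\mu_0$ on $2\pi\mathbb Z$ such that every self-adjoint $U_0$ affiliated with $\A_0$ and with distribution $\mu_0$ has the following properties.
\begin{enumerate}
\item[(i)] $U_0\in L^{2-}$, and $\Theta_{U_0}\le C\Theta$ for some constant $C$.
\item[(ii)] There are bounded self-adjoint $U_0^N\in W^*(U_0)$, converging to $U_0$ in $L^r$ for every $r<2$, whose solutions $U^N$ to \eqref{eq:sine} satisfy
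\[
\liminf_{N\to\infty}\tau\jb{U^N_t}>\tau\jb{U_0}\qquad\text{for every }t>0 .
\]
\item[(iii)] In an extension of the filtered space, for every $t_0\ge0$, equation \eqref{eq:sine} has a solution with the same $W$ and the same $U_0$ whose distribution equals $\mu_0$ for $t\le t_0$ and differs from $\mu_0$ for every $t>t_0$.
\end{enumerate}
\end{theorem}

Thus weak uniqueness fails, as does uniqueness for a given noise and initial value. Part (ii) shows the failure within the framework of Theorem \ref{thm:WY}: its solutions do not converge to the constant solution. The two theorems locate the threshold on the logarithmic scale.

\begin{corollary}\label{cor}
Under \ref{A1} and \ref{A2}, the conclusions of Theorem \ref{thm:well} hold if $U_0$ is in weak $L^2$, or if $\tau(U_0^2/\log(e+|U_0|))<\infty$. For every $\varepsilon>0$, weak uniqueness fails for \eqref{eq:sine} and some $U_0$ with $\tau(U_0^2/\log^{1+\varepsilon}(e+|U_0|))<\infty$.
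\end{corollary}

\begin{remark}
The nonconstant solutions in (iii) are built in an ultrapower. We do not know whether they can be chosen strong.
\end{remark}

The mechanism is as follows. Near a point $a\in2\pi\mathbb Z$, the kernel of \eqref{eq:sine} is $\sigma(a+\xi,a+\eta)\approx a(\xi+\eta)$. An atom of mass $m$ at $a$ is therefore an unstable equilibrium. Its growth rate is of order $ma^2$, which is its contribution to the second moment. Once an atom has spread out, it displaces the atoms below it by a polynomially small amount, and they spread out after a logarithmic delay. Under \eqref{eq:nonosgood} the delays can be made summable, so a disturbance arrives from infinity in an arbitrarily short time.

Deriving non-uniqueness from an unstable steady state is a familiar idea in fluid mechanics \cite{Vishik}. For classical McKean--Vlasov equations, non-uniqueness is known for locally Lipschitz coefficients \cite{Sch} and for heavy-tailed noise \cite{EJ}. In those equations the dependence on the law is written into the coefficients. Here it comes from the free It\^o calculus alone.

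\subsection{Organization of the paper.}
Section \ref{sec:pre} recalls the tools we need. Section \ref{sec:well} develops stochastic calculus for solutions in $L^{2-}$ and proves Theorem \ref{thm:well}. Section \ref{sec:non} proves Theorem \ref{thm:non}. Section \ref{sec:ex} proves Corollary \ref{cor} and gives further examples.

\section{Preliminaries}\label{sec:pre}

We write $E_s$ for the trace-preserving conditional expectation onto $\A_s$, and set
\[
\Sigma=\Sigma(x,y)=\jb x+\jb y,\qquad \psi_R(x)=\max(-R,\min(x,R)).
\]
The letters $C,c$ denote positive constants that may change from line to line.

For a self-adjoint affiliated operator $X$ and a Borel function $K$ on $\R^2$, let $K(X)=K(X\otimes1,1\otimes X)$, an operator affiliated with $\A\bar\otimes\A^{\rm op}$. With $(a\otimes b)\#S=aSb$, we have $\sigma(X)\#S=\sum_i\beta^i(X)S\gamma^i(X)$. For an adapted, piecewise $L^2$-continuous biprocess $\Xi$, the free It\^o isometry and the free Burkholder--Gundy inequality \cite{BS1} read
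\begin{equation}\label{eq:BG}
\Big\|\int\Xi_s\#\dd W_s\Big\|_2^2=\int\|\Xi_s\|_2^2\,\dd s,\qquad
\Big\|\int\Xi_s\#\dd W_s\Big\|^2\le8\int\|\Xi_s\|^2\,\dd s .
\end{equation}
The last norm is that of $\A\bar\otimes\A^{\rm op}$. The inequality passes from simple biprocesses to this class by Kaplansky's density theorem and lower semicontinuity of the operator norm under $L^2$-convergence.

For self-adjoint $X,Y$, let $\pi$ be the joint spectral measure, in the vector $\mathbf 1\in L^2$, of left multiplication by $X$ and right multiplication by $Y$ \cite{Connes}. Its marginals are the distributions of $X$ and $Y$, and
\begin{equation}\label{eq:coupling}
\begin{split}
\tau(f(X)g(Y))&=\int f(x)g(y)\,\pi(\dd x,\dd y),\\
\|K(X)-K(Y)\|_2^2&=\iint|K(x,x')-K(y,y')|^2\,\pi(\dd x,\dd y)\,\pi(\dd x',\dd y').
\end{split}
\end{equation}

Let $1<r\le2$. For Lipschitz $f$, self-adjoint $X,Y\in L^r$, martingale differences $d_k\in L^r$, and any $Z\in L^r$, we have
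\begin{gather}
\|f(X)-f(Y)\|_r\le C_r\|f\|_{\rm Lip}\|X-Y\|_r,\label{eq:PS}\\
\Big\|\sum_kd_k\Big\|_r^r\le C\sum_k\|d_k\|_r^r,\label{eq:type}\\
(r-1)\|Z-E_sZ\|_r^2\le\|Z\|_r^2-\|E_sZ\|_r^2.\label{eq:RX}
\end{gather}
The first is due to Potapov and Sukochev \cite{PS} and the third to Ricard and Xu \cite{RX}. The second follows by interpolation between $r=1$ and $r=2$.

We denote divided differences by $f^{[1]}$ and $f^{[2]}$. For $0\le\kappa\le1$, let $\mathcal F_\kappa$ be the set of smooth $f:\R\to\mathbb C$ with $|f^{(j)}(x)|\le C_f\jb x^{\kappa-j}$ for $j=0,1,2$.

\begin{lemma}\label{lem:dd}
If $f\in\mathcal F_\kappa$, then
\[
|f^{[1]}(x,y)|\le CC_f\Sigma^{\kappa-1},\qquad |f^{[2]}(x,x,y)|\le CC_f\jb x^{\kappa-1}\Sigma^{-1}.
\]
In particular, $(f')^{[1]}(x,y)=f^{[2]}(x,x,y)+f^{[2]}(y,y,x)$ is bounded by $CC_f/\Sigma$.
\end{lemma}

\begin{proof}
If $|x-y|\le\Sigma/4$, then $\jb u\ge\Sigma/4$ between $x$ and $y$, and we use the bounds on $f'$ and $f''$. Otherwise we use $f^{[1]}(x,y)=(f(y)-f(x))/(y-x)$ and $f^{[2]}(x,x,y)=(f^{[1]}(x,y)-f'(x))/(y-x)$.
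\end{proof}

\begin{lemma}\label{lem:cont}
If $s\mapsto X_s$ is self-adjoint and continuous in $L^{3/2}$, and $K$ is continuous with $|K|\le C\Sigma$, then $s\mapsto K(X_s)$ is continuous in $L^1$.
\end{lemma}

\begin{proof}
Cutting $K$ off outside a large square causes an error that is small in $L^1$, locally uniformly in $s$. A compactly supported continuous kernel is a uniform limit of finite sums of products of bounded Lipschitz functions, and for these \eqref{eq:PS} applies.
\end{proof}

\section{Well-posedness of free SDEs below $L^2$}\label{sec:well}

In this section we assume \ref{A1} and \ref{A2}. They give
\begin{equation}\label{eq:sigma}
|\sigma(x,y)|\le L\Sigma,\qquad|\partial_x\sigma(x,y)|\le C\jb y\quad\text{a.e.}
\end{equation}
We fix the exponents $p=3/2$ and $q=39/20$, and put $\sigma_R(x,y)=\sigma(\psi_R(x),\psi_R(y))$ for $R\ge1$.

\subsection{Local expansion of solutions}

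\begin{lemma}\label{lem:step}
Let $X,Y\in L^q(\A_s)$ be self-adjoint with norms at most $\Lambda$, and let $S=W_{s+h}-W_s$. With $C$ depending only on $\Lambda$ and the coefficients,
\begin{gather}
\|\sigma(X)\#S\|_p\le C\sqrt h,\qquad\|(\sigma-\sigma_R)(X)\#S\|_p\le C\sqrt h\,R^{-3/10},\label{eq:step1}\\
\|\sigma(X)\#S-\sigma(Y)\#S\|_p\le C\sqrt h\,\|X-Y\|_q^{2/3}.\label{eq:step2}
\end{gather}
\end{lemma}

\begin{proof}
Let $K$ be $\sigma$ or $\sigma-\sigma_R$, and suppose $|K(x,y)|\le g(x)+g(y)$ with $g\ge0$ locally bounded. Write $K=(g(x)+g(y))k$ with $|k|\le1$. Then
\[
K(X)\#S=g(X)B+Bg(X),\qquad B=k(X)\#S,
\]
as one checks after compressing by the spectral projections of $X$ for bounded intervals. By \eqref{eq:BG}, $\|B\|\le\sqrt{8h}$. Taking $g(x)=L\jb x$ and $g(x)=C|x|\mathbf 1_{|x|>R}$ gives \eqref{eq:step1}, since $1-q/p=-3/10$.

Let $\delta=\|X-Y\|_q$. By \eqref{eq:step1} we may assume $0<\delta\le1$. The It\^o isometry gives
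\[
\|(\sigma_R(X)-\sigma_R(Y))\#S\|_2\le C\sqrt h\,\|\psi_R(X)-\psi_R(Y)\|_2\big(1+\|\psi_R(X)\|_2+\|\psi_R(Y)\|_2\big).
\]
By $\|Z\|_2\le\|Z\|^{1-q/2}\|Z\|_q^{q/2}$ and \eqref{eq:PS}, this is at most $C\sqrt h\,R^{2-q}\delta^{q/2}$. With $R=\delta^{-3}$, the left side of \eqref{eq:step2} is at most $C\sqrt h\,(\delta^{9/10}+\delta^{33/40})$.
\end{proof}

\begin{lemma}\label{lem:sew}
Let $U$ be a solution with $\sup_{t\le T}\|U_t\|_q\le\Lambda$. For $s\le t\le T$ put
\[
\rho_{s,t}=U_t-U_s-\int_s^t\alpha(U_u)\,\dd u-\sigma(U_s)\#(W_t-W_s).
\]
There is a continuous function $w(s,t)\ge t-s$, additive over adjacent intervals, with $w(0,T)\le C$, such that
\begin{equation}\label{eq:rem}
E_s\rho_{s,t}=0,\qquad\|\rho_{s,t}\|_p\le C(t-s)^{1/2}w(s,t)^{1/3}.
\end{equation}
Consequently $\|U_t-U_s\|_p\le C(t-s)^{1/2}$. For a partition of mesh $h$, the two sides of \eqref{eq:riemann} differ by at most $Ch^{1/6}$ in $L^p$. The constant $C$ depends only on $\Lambda$, $T$ and the coefficients.
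\end{lemma}

\begin{proof}
By \eqref{eq:riemann}, $M_t=U_t-U_0-\int_0^t\alpha(U_u)\,\dd u$ is a martingale, so $E_s\rho_{s,t}=0$. Let
\[
w(s,t)=t-s+\|M_t\|_q^2-\|M_s\|_q^2 .
\]
By \eqref{eq:RX}, $\|U_t-U_s\|_q^2\le Cw(s,t)$.

Let $S_n$ be the Riemann sum over the partition of $[s,t]$ into $2^n$ equal intervals $[t_k,t_{k+1}]$, with midpoints $u_k$. Then
\[
S_{n+1}-S_n=\sum_k\big(\sigma(U_{u_k})-\sigma(U_{t_k})\big)\#(W_{t_{k+1}}-W_{u_k})
\]
is a sum of martingale differences. By \eqref{eq:type}, \eqref{eq:step2} and the Cauchy--Schwarz inequality,
\[
\|S_{n+1}-S_n\|_p^p\le C\big(2^{-n}(t-s)\big)^{3/4}\sum_kw(t_k,t_{k+1})^{1/2}\le C2^{-n/4}(t-s)^{3/4}w(s,t)^{1/2}.
\]
Since $\rho_{s,t}=\sum_n(S_{n+1}-S_n)$, this proves \eqref{eq:rem}. The H\"older bound follows from \eqref{eq:rem} and \eqref{eq:step1}. Finally, for a partition of mesh $h$,
\[
\Big\|\sum_k\rho_{t_k,t_{k+1}}\Big\|_p^p\le Ch^{1/4}\sum_k(t_{k+1}-t_k)^{1/2}w(t_k,t_{k+1})^{1/2}\le Ch^{1/4}.\qedhere
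\]
\end{proof}

\subsection{The It\^o formula}

For a probability measure $\mu$ with finite first moment, put
\[
\sigma_f=f^{[1]}\sigma,\qquad \mathcal L_\mu f(x)=\alpha(x)f'(x)+\int f^{[2]}(x,x,y)\,\sigma(x,y)^2\,\mu(\dd y).
\]
For bounded solutions the following formulas are standard \cite{BS1,Kargin}.

\begin{proposition}\label{prop:ito}
Let $U$ be a solution, and let $\mu_t$ be the distribution of $U_t$. If $f\in\mathcal F_{1/2}$, then
\begin{equation}\label{eq:ito}
f(U_t)=f(U_0)+\int_0^t(\mathcal L_{\mu_s}f)(U_s)\,\dd s+\int_0^t\sigma_f(U_s)\#\dd W_s,
\end{equation}
and both integrands are continuous in $L^2$. If $f\in\mathcal F_1$, then $t\mapsto\tau(f(U_t))$ is $C^1$ and
\begin{equation}\label{eq:trace}
\frac{\dd}{\dd t}\int f\,\dd\mu_t=\int\alpha f'\,\dd\mu_t+\frac12\iint(f')^{[1]}\sigma^2\,\dd\mu_t\,\dd\mu_t .
\end{equation}
\end{proposition}

\begin{proof}
For $f\in\mathcal F_{1/2}$, Lemma \ref{lem:dd} gives $|\sigma_f|\le C\Sigma^{1/2}$ and $|\mathcal L_{\mu_s}f(x)|\le C\jb x^{1/2}$, locally uniformly in $s$. So both integrands are locally bounded in $L^3$. They are continuous in $L^1$ by Lemma \ref{lem:cont}, hence also in $L^2$. The same lemmas show that the right side of \eqref{eq:trace} is continuous for $f\in\mathcal F_1$.

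We first take $f(x)=(z-x)^{-1}$ with $z\notin\R$. Fix $s<t$, and write $h=t-s$ and $w=w(s,t)$. Put
\[
\Delta=\sigma(U_s)\#(W_t-W_s),\qquad Z=U_t-U_s-\Delta,
\]
and let $G$, $G'$, $G''$ be the resolvents at $z$ of $U_s$, $U_s+\Delta$, $U_t$. By Lemmas \ref{lem:step} and \ref{lem:sew}, $\|\Delta\|_p\le Ch^{1/2}$ and $\|Z\|_p\le Cw^{5/6}$. The operators $G'-G$ and $G''-G$ are bounded, and are $O(h^{1/2})$ in $L^p$. Hence they are $O(h^{1/4})$ in $L^3$. The kernel $\sigma_f$ is bounded and $G\Delta G=\sigma_f(U_s)\#(W_t-W_s)$, so $\|G\Delta G\|\le Ch^{1/2}$.

The resolvent identity gives $G''-G=G\Delta G+G\Delta G\Delta G'+G''ZG'$. By H\"older's inequality with exponents $3/2$ and $3$,
\begin{equation}\label{eq:expand}
\big\|G''-G-G\Delta G-G\Delta G\Delta G-GZG\big\|_1\le Ch^{5/4}+Ch^{1/4}w^{5/6}\le Cw^{13/12}.
\end{equation}
For bounded $a\in\A_s$, freeness gives $E_s\big((W_t-W_s)a(W_t-W_s)\big)=h\tau(a)$. Therefore
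\[
E_s(G\Delta G\Delta G)=h\int f^{[2]}(U_s,U_s,y)\,\sigma(U_s,y)^2\,\mu_s(\dd y).
\]
Indeed, this is a direct computation when $\sigma$ is replaced by $\sigma_R$. As $R\to\infty$, the corresponding $\Delta$ converges in $L^p$ by \eqref{eq:step1}, and $G\Delta G$ stays bounded and converges in $L^3$.

Now sum \eqref{eq:expand} over a partition whose mesh tends to zero. The errors vanish in the limit, because $w$ is continuous and additive. The terms $G\Delta G$ converge to the stochastic integral in \eqref{eq:ito}. The terms $G\Delta G\Delta G-E_s(G\Delta G\Delta G)$ and $G\rho_{s,t}G$ are martingale differences of size $O(w^{5/6})$ in $L^p$. Their sums vanish in the limit by \eqref{eq:type}, since $\frac56p>1$. The remaining terms converge to the time integral. This proves \eqref{eq:ito} for resolvents.

By the Helffer--Sj\"ostrand formula \cite{Davies}, every $f\in C_c^\infty$ has the form $\int(z-x)^{-1}\nu(\dd z)$, where $\nu$ is compactly supported and $\int|\operatorname{Im}z|^{-3}|\nu|(\dd z)<\infty$. So \eqref{eq:ito} holds for such $f$ by Fubini's theorem. Taking the trace and symmetrizing gives \eqref{eq:trace}.

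For general $f$, apply this to $f(x)\chi(x/n)$, where $\chi\in C_c^\infty$ equals $1$ near $0$. These functions lie in $\mathcal F_\kappa$ with a common constant. Lemma \ref{lem:dd} and dominated convergence finish the proof.
\end{proof}

For $R\ge1$ let $H_X(R)=\tau\big(\jb X\min(\jb X,R)\big)$.

\begin{lemma}\label{lem:moments}
For every solution $U$, every $R\ge1$ and every $1\le r<2$,
\[
H_{U_t}(R)\le Ce^{Ct}H_{U_0}(R),\qquad\tau\jb{U_t}^r\le C_re^{Ct}\,\tau\jb{U_0}^r .
\]
The constants depend only on the coefficients and, for $C_r$, on $r$.
\end{lemma}

\begin{proof}
The function $f(x)=1+R^2(\jb{x/R}-1)$ is comparable to $\jb x\min(\jb x,R)$, uniformly in $R$. We have $|\alpha f'|\le Cf$. By Lemma \ref{lem:dd} and scaling, $|(f')^{[1]}(x,y)|\le CR/(R+|x|+|y|)$, so $|(f')^{[1]}|\sigma^2\le C(f(x)+f(y))$. The first bound follows from \eqref{eq:trace} and Gronwall's inequality.

Taking $R=1$ gives the second bound for $r=1$. For $1<r<2$, integrate the first bound against $R^{r-3}\,\dd R$ over $[1,\infty)$.
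\end{proof}

\subsection{Stability of solutions}

Let $\phi(x)=(x+i)^{1/2}$, with the principal branch. Then $\phi\in\mathcal F_{1/2}$.

\begin{proposition}\label{prop:stab}
Let $X,Y$ be solutions driven by the same $W$, with $\|X_0\|_q,\|Y_0\|_q\le\Lambda$. Put $D(t)=\|\phi(X_t)-\phi(Y_t)\|_2^2$. Then $D$ is $C^1$, and for $t\le T$ and every $R\ge1$,
\[
\dot D\le C\big(H_{X_0}(R)+H_{Y_0}(R)\big)D+CR^{-1/2},\qquad\|X_t-Y_t\|_1\le CD^{1/2}.
\]
The constant $C$ depends only on $\Lambda$, $T$ and the coefficients.
\end{proposition}

\begin{proof}
The second bound follows from
\[
X_t-Y_t=\phi(X_t)\big(\phi(X_t)-\phi(Y_t)\big)+\big(\phi(X_t)-\phi(Y_t)\big)\phi(Y_t)
\]
and Lemma \ref{lem:moments}.

The values of $\phi$ lie in the first quadrant, so $\Sigma(x,y)\le|\phi(x)+\phi(y)|^2\le2\Sigma(x,y)$. The two kernels in \eqref{eq:ito} are
\[
K(x,x')=\sigma_\phi(x,x')=\frac{\sigma(x,x')}{\phi(x)+\phi(x')},\qquad
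A(x,x')=\phi^{[2]}(x,x,x')\,\sigma(x,x')^2=-\frac{K(x,x')^2}{2\phi(x)} .
\]
With $\Sigma=\Sigma(x,x')$, \eqref{eq:sigma} gives
\begin{equation}\label{eq:K}
|K|\le C\Sigma^{1/2},\qquad|\partial_xK|\le C\jb{x'}\Sigma^{-1/2}+C\jb x^{-1/2}.
\end{equation}
In particular $|K\partial_xK|\le C\jb{x'}$, and by symmetry $|K\partial_{x'}K|\le C\jb x$. It follows that
\begin{gather*}
\jb x\,|\partial_xK|^2\le C\jb{x'}\min(\jb x,\jb{x'}),\qquad\jb x^{1/2}|(\alpha\phi')'(x)|\le C,\\
\jb x^{1/2}|\partial_xA|\le C\jb{x'},\qquad\jb{x'}^{1/2}|\partial_{x'}A|\le C\jb x^{1/2}\jb{x'}^{1/2}.
\end{gather*}

Write $\eta=|\phi(x)-\phi(y)|$ and $u=\max(\jb x,\jb y)$, and define $\eta',u'$ from $x',y'$ in the same way. The two cases in the proof of Lemma \ref{lem:dd} give
\[
\Big|\int_x^y\jb v^{-1/2}\,\dd v\Big|\le C|x-y|\,\Sigma(x,y)^{-1/2}\le C\eta .
\]
Integrating the derivative bounds in one variable at a time, we obtain
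\begin{align*}
|K(x,x')-K(y,y')|^2&\le C(\eta^2u'+\eta'^2u)\min(u,u'),\\
|A(x,x')-A(y,y')|&\le C\eta u'+C\eta'(uu')^{1/2},\\
|\alpha\phi'(x)-\alpha\phi'(y)|&\le C\eta .
\end{align*}

Let $\pi$ be the measure in \eqref{eq:coupling} for $X_t,Y_t$. Then $D=\int\eta^2\,\dd\pi$, and $\int u^{7/4}\,\dd\pi\le C$ by Lemma \ref{lem:moments}. By \eqref{eq:ito} and the It\^o isometry,
\[
\dot D\le2\iint\eta\,\big(C\eta+|A(x,x')-A(y,y')|\big)\,\dd\pi\,\dd\pi+\iint|K(x,x')-K(y,y')|^2\,\dd\pi\,\dd\pi .
\]
The first term is at most $CD+C(\int\eta u^{1/2}\,\dd\pi)^2\le CD$. The second is at most $C\iint\eta^2u'\min(u,u')\,\dd\pi\,\dd\pi$. Now use
\[
u'\min(u,u')\le u'\min(R,u')+\mathbf 1_{u>R}\,u^{1/4}u'^{7/4}
\]
and $\eta^2\le4u$. The second term is then at most
\[
C\big(H_{X_t}(R)+H_{Y_t}(R)\big)D+C\int_{u>R}u^{5/4}\,\dd\pi .
\]
The last integral is at most $CR^{-1/2}$, and Lemma \ref{lem:moments} completes the proof.
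\end{proof}

\subsection{Existence and uniqueness of the solution}

\begin{proof}[Proof of Theorem \ref{thm:well}]
Since $\jb x\min(\jb x,R)\le1+\min(x^2,R^4)+\jb x^{3/2}$, we have $H_{U_0}(R)\le C+\Theta_{U_0}(R^2)$. The same bound holds for every $\psi_n(U_0)$.

Let $X,Y$ be solutions, each starting from $U_0$ or from some $\psi_n(U_0)$. At times when $D>0$, take $R=\max(1,D^{-2})$ in Proposition \ref{prop:stab}. This gives
\[
\dot D\le C\omega(D),\qquad\omega(\delta)=\delta\,\big(1+\Theta_{U_0}(\max(1,\delta^{-4}))\big).
\]
By \eqref{eq:osgood}, $\int_0^1\dd\delta/\omega(\delta)=\infty$. Hence $D\equiv0$ if $D(0)=0$, which proves uniqueness. Moreover, $\sup_{t\le T}D(t)\to0$ as $D(0)\to0$, uniformly over such pairs.

Let $U^n$ be the solution of Theorem \ref{thm:WY} starting from $\psi_n(U_0)$. Since $\phi(\psi_n(U_0))\to\phi(U_0)$ in $L^2$, the sequence $U^n$ is Cauchy in $C([0,T];L^1)$. By Lemma \ref{lem:moments} and interpolation, it is Cauchy in $C([0,T];L^r)$ for every $r<2$. The limit $U$ is adapted to $W^*(U_0,W_s:s\le t)$. The bound $Ch^{1/6}$ of Lemma \ref{lem:sew} is uniform in $n$, and it passes to $U$ by \eqref{eq:PS} and \eqref{eq:step2}. So $U$ is a strong solution.

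Finally, let $(\widehat U,\widehat W)$ be a weak solution such that $\widehat U_0$ has the distribution of $U_0$. By freeness, there is a trace-preserving isomorphism from $W^*(U_0,W)$ onto $W^*(\widehat U_0,\widehat W)$ that sends $(U_0,W)$ to $(\widehat U_0,\widehat W)$. It sends $U$ to a solution, which equals $\widehat U$ by uniqueness.
\end{proof}

\section{Non-uniqueness of free SDEs}\label{sec:non}

In this section $\alpha=0$ and $\sigma(x,y)=y\sin x+x\sin y$, and $\Theta$ satisfies \eqref{eq:nonosgood}. No constant depends on the indices $n$ and $N$ introduced below.

\subsection{The initial distribution}

Let $R_n=2\pi\cdot2^{2^n}$. Splitting the integral \eqref{eq:nonosgood} at the points $R_n$ shows that $\sum_n2^n/\Theta(R_n)<\infty$. For $n\ge3$ define $\lambda_n$ by
\[
\frac1{\lambda_n}=4^{-n}+\sum_{k\ge n}\frac{(3/2)^{k-n}}{\Theta(R_{k-1})} .
\]
Then
\begin{equation}\label{eq:lambda}
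\lambda_n\le\min\big(4^n,\Theta(R_{n-1})\big),\qquad\lambda_{n+1}\ge\tfrac32\lambda_n,\qquad\sum_n\frac{2^n}{\lambda_n}<\infty,
\end{equation}
where the last bound follows by exchanging the order of summation. We call $R_n$ and $16R_n$ the \textit{atoms of level $n$}, and set
\[
\mu_0=m_0\delta_0+\sum_{n\ge3}\ \sum_{a\in\{R_n,16R_n\}}\frac{\lambda_n}{a^2}\,\delta_a .
\]
Here $m_0\ge1/2$ is chosen to make the total mass one.

Since $\lambda_n\le4^n$, all moments of $\mu_0$ of order below two are finite. For $n\ge2$ and $R_n\le R<R_{n+1}$,
\[
\Theta_{U_0}(R)\le2\sum_{k\le n+1}\lambda_k+2\sum_{k\ge n+2}4^k\frac{R_{k-1}^2}{R_k^2}\le6\Theta(R_n)+C .
\]
This proves Theorem \ref{thm:non}(i).

Let $U_0^N$ be the function of $U_0$ that keeps the atoms of level at most $N$ in place, and moves $0$ and all higher atoms to the point $1/R_N$. Then $U_0^N\to U_0$ in $L^r$ for every $r<2$. Let $U^N$ be the solution to \eqref{eq:sine} starting from $U_0^N$. By Lemma \ref{lem:moments}, for each $r<2$ the processes $U^N$ are bounded in $L^r$ on bounded time intervals, uniformly in $N$.

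Until Section \ref{sec:limit}, we fix $N$ and write $\mu_t$ for the distribution of $U^N_t$, also at $t=0$. We measure the departure from equilibrium by
\[
S(t)=\int\frac{\sin^2y}{\jb y^2}\,\mu_t(\dd y),\qquad I(t)=\int_0^tS(u)\,\dd u .
\]
By \eqref{eq:trace} and Lemma \ref{lem:dd}, $|\dot S|\le C$ on $[0,1]$. Therefore
\begin{equation}\label{eq:SI}
S(t)\ge\delta\ \text{ and }\ t+\delta\le1\quad\Longrightarrow\quad I(t+\delta)\ge c\delta^2 .
\end{equation}

\subsection{Separation of the spectrum}

For an atom $a$, let $J_a=(a/2,2a)$.

\begin{lemma}\label{lem:gap}
There is $T_0\in(0,1]$ with the following property. If $t\le T_0$ and $a$ is an atom of level $n\le N$, then $\mu_t$ gives no mass to $[a/8,a/2]\cup[2a,8a]$, and $\mu_t(J_a)=\lambda_n/a^2$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty((1/16,1)\cup(1,16))$ equal to $1$ on $[1/8,1/2]\cup[2,8]$, and let $f(x)=\chi(x/a)$. Since $R_{n+1}\ge256R_n$, we have $f(U_0^N)=0$. The function $f$ lies in $\mathcal F_0$ with a constant independent of $a$. By Lemma \ref{lem:dd}, $|\sigma_f|\le C$ and $|\mathcal L_{\mu_t}f|\le C$ for $t\le1$. So \eqref{eq:ito} and \eqref{eq:BG} give $\|f(U_t^N)\|\le C\sqrt t$. This is less than $1$ for $t\le T_0$ if $T_0$ is small, which proves the first claim.

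For the second, take $f\in C_c^\infty((a/8,8a))$ equal to $1$ on $J_a$. Then $(f')^{[1]}=0$ almost everywhere for $\mu_t\otimes\mu_t$, and \eqref{eq:trace} shows that $\mu_t(J_a)$ is constant.
\end{proof}

\subsection{Instability of a cluster}

Fix an atom $a$ of level $n\le N$, and write $\lambda=\lambda_n$ and $m=\lambda/a^2$. Note that $\lambda\le a$. For $t\le T_0$, let $\nu_t$ be the distribution of $\xi=x-a$ under $\mu_t(\,\cdot\,|J_a)$. Thus $|\xi|\le a$ on the support of $\nu_t$, and $\nu_0=\delta_0$. Define
\[
b=\int\xi\,\dd\nu_t,\quad V=\int(\xi-b)^2\,\dd\nu_t,\quad F=\Big(\int(\xi-b)^4\,\dd\nu_t\Big)^{1/2},\quad Q=V+b^2 .
\]
Then $V\le F$. Let $\vartheta_a$ be the first time in $[0,T_0]$ at which $F+b^2=\lambda^{-3}$, and put $\vartheta_a=\infty$ if there is none.

\begin{lemma}\label{lem:cluster}
On $[0,T_0]$ we have
\begin{equation}\label{eq:mean}
\Big|\dot b-a^2\int_{y\notin J_a}\frac{\sin^2y}{a-y}\,\mu_t(\dd y)\Big|\le C\sqrt Q .
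\end{equation}
There is $n_0$ such that, if $n\ge n_0$, then
\begin{equation}\label{eq:growth}
\dot V\ge\lambda Q\qquad\text{on }[0,\vartheta_a\wedge T_0],
\end{equation}
and $S(\vartheta_a)\ge ca^{-7}$ whenever $\vartheta_a<\infty$.
\end{lemma}

\begin{proof}
Let $P$ be a polynomial. Apply \eqref{eq:trace} to a function in $C_c^\infty((a/8,8a))$ that equals $P(x-a)$ on $J_a$. By Lemma \ref{lem:gap},
\begin{equation}\label{eq:local}
\frac{\dd}{\dd t}\int P\,\dd\nu_t=\frac m2\iint(P')^{[1]}\tilde\sigma^2\,\dd\nu_t\,\dd\nu_t+\int P'v\,\dd\nu_t,
\end{equation}
where
\[
\tilde\sigma(\xi,\xi')=(a+\xi')\sin\xi+(a+\xi)\sin\xi',\qquad
v(\xi)=\int_{y\notin J_a}\frac{\sigma(a+\xi,y)^2}{a+\xi-y}\,\mu_t(\dd y).
\]
For $x\in J_a$ and $\mu_t$-almost every $y\notin J_a$, Lemma \ref{lem:gap} gives $|x-y|\ge\frac35(|x|+|y|)$. Also $|\sigma|\le|x|+|y|$ and $|\partial_x\sigma|\le2|y|$. Hence $|v'|\le C\int\jb y\,\mu_t(\dd y)\le C$ on $J_a-a$. Taking $P(\xi)=\xi$ gives $\dot b=\int v\,\dd\nu_t$. Since $\sin a=0$, this proves \eqref{eq:mean}.

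From now on let $t\le\vartheta_a\wedge T_0$. We take $n_0$, and hence $\lambda$, as large as needed. Write $\zeta=\xi-b$ and $\zeta'=\xi'-b$.

\smallskip
\textit{Step 1: the variance.} By \eqref{eq:local},
\[
\dot V=m\iint\tilde\sigma^2\,\dd\nu_t\,\dd\nu_t+2\int\zeta\,(v(\xi)-v(b))\,\dd\nu_t,
\]
and the last term is at least $-CV$. When $\tilde\sigma^2$ is expanded, the cross term integrates to twice a square. Therefore
\[
m\iint\tilde\sigma^2\,\dd\nu_t\,\dd\nu_t\ge2m(a+b)^2\int\sin^2\xi\,\dd\nu_t\ge(2\lambda-4)\int\sin^2\xi\,\dd\nu_t,
\]
where we used $|b|\le1$ and $\lambda\le a$. Since $\sin^2\xi\ge\xi^2-\xi^4/3$,
\begin{equation}\label{eq:sin}
\int\sin^2\xi\,\dd\nu_t\ge Q-3(F^2+b^4)\ge Q-3\lambda^{-3}(F+b^2).
\end{equation}
Thus, for some constant $C_0$,
\begin{equation}\label{eq:V}
\dot V\ge(2\lambda-C_0)V+\lambda b^2-6\lambda^{-2}F .
\end{equation}

\smallskip
\textit{Step 2: the fourth moment.} By \eqref{eq:local} and symmetry,
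\[
\frac{\dd}{\dd t}F^2=m\iint(4\zeta^2+2\zeta\zeta')\,\tilde\sigma^2\,\dd\nu_t\,\dd\nu_t+4\int\zeta^3(v-\dot b)\,\dd\nu_t .
\]
We have $\int|\zeta|^3\,\dd\nu_t\le F\sqrt V$ and $|v-\dot b|\le C(|\zeta|+\sqrt V)$. So the last term is at most $CF^2$. Since $|\xi|\le a$,
\[
|\tilde\sigma|/a\le|\xi|+3|\xi'|\le|\zeta|+3|\zeta'|+4|b| .
\]
Expanding the square and using $V\le F$, we find
\[
a^{-2}\iint\zeta^2\tilde\sigma^2\,\dd\nu_t\,\dd\nu_t\le F^2+CFQ,\qquad a^{-2}\iint|\zeta\zeta'|\,\tilde\sigma^2\,\dd\nu_t\,\dd\nu_t\le CFQ .
\]
Hence $\frac{\dd}{\dd t}F^2\le(4\lambda+C)F^2+C\lambda FQ$. Divide by $2(F^2+\varepsilon)^{1/2}$ and let $\varepsilon\to0$. After enlarging $C_0$, we get, in the sense of distributions,
\begin{equation}\label{eq:F}
\dot F\le(2\lambda+C_0)F+C_0\lambda(V+b^2).
\end{equation}
The leading rate $2\lambda$ is the same in \eqref{eq:V} and \eqref{eq:F}. This is what prevents a small part of the cluster from leaving the unstable region ahead of the rest.

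\smallskip
\textit{Step 3: comparison.} Let $B=3C_0+1$ and $\epsilon(t)=\lambda^{-1}e^{-Bt}$, and assume $\lambda\ge6e^B$. Then $\lambda\epsilon\le1$ and $6\lambda^{-2}\le\epsilon$ on $[0,1]$. For $Y=V-\epsilon F$, \eqref{eq:V} and \eqref{eq:F} give
\[
\dot Y\ge(2\lambda-2C_0)V+(\lambda-C_0)b^2-(2\lambda+C_0-B+1)\epsilon F\ge(2\lambda-2C_0)Y .
\]
Since $Y(0)=0$, we get $Y\ge0$, and so $F\le e^B\lambda V$. Substituting this in \eqref{eq:V} gives $\dot V\ge(2\lambda-C_0-1)V+\lambda b^2\ge\lambda Q$.

At time $\vartheta_a$ we have $\lambda^{-3}=F+b^2\le e^B\lambda Q$. By \eqref{eq:sin}, $\int\sin^2\xi\,\dd\nu_t\ge c\lambda^{-4}$ at that time. Hence $S(\vartheta_a)\ge cm\lambda^{-4}a^{-2}\ge ca^{-7}$.
\end{proof}

\subsection{Transfer between levels}

The forces that a cluster receives from its two sides may cancel in \eqref{eq:mean}. This is why each level has two atoms: a suitable difference of their displacements responds with a definite sign.

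\begin{proposition}\label{prop:transfer}
There are constants $C_1$ and $n_0$ with the following property. Let $n_0\le n\le N$ and $\theta_n=C_12^n/\lambda_n$. If $I(t_1)\ge R_{n+1}^{-15}$ and $t_1+\theta_n\le T_0$, then $I(t_1+\theta_n)\ge R_n^{-15}$.
\end{proposition}

\begin{proof}
Write $R=R_n$, $\lambda=\lambda_n$ and $\delta=R_{n+1}^{-15}$. Let $a_1=R$ and $a_2=16R$, and use subscripts for the quantities attached to these two atoms. Put $Q=Q_1+Q_2$, $V=V_1+V_2$ and $\vartheta=\vartheta_{a_1}\wedge\vartheta_{a_2}$.

By Lemma \ref{lem:gap}, there is no mass between $J_{a_1}$ and $J_{a_2}$. So for $\mu_t$-almost every $y\notin J_{a_1}\cup J_{a_2}$,
\[
\frac1{a_1-y}-\frac1{a_2-y}=\frac{15R}{(a_1-y)(a_2-y)}\ge\frac c{R\jb y^2}.
\]
Moreover, $\int_{J_{a_j}}\sin^2y\,\mu_t(\dd y)\le\sqrt{Q_j}$, and each $J_{a_j}$ is at distance at least $R$ from the other atom. Therefore \eqref{eq:mean} gives
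\[
\frac{\dd}{\dd t}\Big(\frac{b_1}{a_1^2}-\frac{b_2}{a_2^2}\Big)\ge\frac cRS-\frac CR\sqrt Q .
\]
Since $b_j(0)=0$ and $|b_j|\le\sqrt Q$, it follows that
\[
I(t)\le C\sqrt{Q(t)}+C\int_0^t\sqrt{Q(u)}\,\dd u,\qquad t\le T_0 .
\]
Let $t_2=t_1+1/\lambda$, and average this inequality over $[t_1,t_2]$. As $I$ is nondecreasing and $t_2\le1$, the Cauchy--Schwarz inequality yields
\[
\delta^2\le C\lambda^2\int_0^{t_2}Q(u)\,\dd u .
\]

Suppose that $\vartheta>t_2$. By \eqref{eq:growth}, $V(t_2)\ge c\delta^2/\lambda$, and
\[
V(t)\ge c\delta^2\lambda^{-1}e^{\lambda(t-t_2)}\qquad\text{for }t_2\le t\le\vartheta\wedge T_0 .
\]
On the same interval $V\le2\lambda^{-3}$. Hence $\vartheta\wedge T_0\le t_2+\lambda^{-1}\log(C/\delta^2)$. Since $\log(1/\delta)\le C2^n$, a large choice of $C_1$ gives $\vartheta\le t_1+\theta_n/2$. This bound also holds if $\vartheta\le t_2$.

By Lemma \ref{lem:cluster}, $S(\vartheta)\ge cR^{-7}$, where we may take $cR^{-7}\le\theta_n/2$. Now \eqref{eq:SI} gives $I(t_1+\theta_n)\ge cR^{-14}$, which is at least $R^{-15}$ if $n_0$ is large.
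\end{proof}

\subsection{Construction of the solutions}\label{sec:limit}

\begin{proof}[Proof of Theorem \ref{thm:non}]
Part (i) was proved above. We now write $S^N$ and $I^N$ for the quantities attached to $U^N$.

The mass at $1/R_N$ gives $S^N(0)\ge cR_N^{-2}$. By \eqref{eq:SI}, $I^N(R_N^{-2})\ge R_{N+1}^{-15}$ for large $N$. Fix $t\in(0,T_0]$. By \eqref{eq:lambda}, there is $n\ge n_0$ with $\sum_{k\ge n}\theta_k\le t/2$. Apply Proposition \ref{prop:transfer} successively at the levels $N,N-1,\dots,n$. This gives $I^N(t)\ge R_n^{-15}$ for all large $N$. Thus
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}I^N(t)>0\qquad\text{for every }t>0 .
\end{equation}

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Consider the tracial ultrapower $\A^{\mathcal U}$, with the filtration $\A_t^{\mathcal U}$. It contains $\A$ as the constant sequences. The process $W$ is a free Brownian motion for this filtration, because freeness is a condition on mixed moments.

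A sequence that can be approximated in $L^r$, uniformly in $N$, by norm-bounded sequences defines an element of $L^r(\A^{\mathcal U})$. Its norm is the limit of the norms along $\mathcal U$. By Lemma \ref{lem:moments}, the sequence $(U_t^N)_N$ defines in this way a self-adjoint element $U_t\in L^{2-}(\A_t^{\mathcal U})$. It satisfies $f(U_t)=(f(U_t^N))_N$ for bounded continuous $f$. At $t=0$ it is the given $U_0$.

By \eqref{eq:step1}, each Riemann sum of $U$ is represented by the sequence of the corresponding Riemann sums of $U^N$. The H\"older bound and the bound $Ch^{1/6}$ of Lemma \ref{lem:sew} are uniform in $N$, so both hold for $U$. By interpolation, $U$ is continuous in every $L^r$ with $r<2$. Hence $U$ is a solution to \eqref{eq:sine}.

Let $\mu_t$ now denote the distribution of $U_t$. The functions $S^N$ are uniformly Lipschitz on $[0,1]$, so \eqref{eq:lower} gives
\begin{equation}\label{eq:positive}
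\int_0^t\!\int\frac{\sin^2y}{\jb y^2}\,\mu_u(\dd y)\,\dd u>0\qquad\text{for every }t>0 .
\end{equation}
Apply \eqref{eq:trace} to $f(x)=\jb x$, for which $(f')^{[1]}>0$ everywhere. It shows that $\tau\jb{U_t}\ge\tau\jb{U_0}$. Equality would force $\sigma$ to vanish on $(\operatorname{supp}\mu_u)^2$ for almost every $u\le t$. Since $\sigma(y,y)=2y\sin y$, this would contradict \eqref{eq:positive}. Therefore
\[
\lim_{N\to\mathcal U}\tau\jb{U^N_t}=\tau\jb{U_t}>\tau\jb{U_0}\qquad\text{for every }t>0 .
\]
This proves (iii) for $t_0=0$. It also proves (ii), because $\mathcal U$ is arbitrary.

For $t_0>0$, keep the process equal to $U_0$ on $[0,t_0]$. Then continue it by the solution just constructed for the noise $W_{t_0+t}-W_{t_0}$ and the filtration $\A_{t_0+t}$. All these solutions live in $\A^{\mathcal U}$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsubsection*{Weak $L^2$ and logarithmic moments}

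We prove Corollary \ref{cor}. Let $\mu$ be the distribution of $U_0$. If $\mu(|x|>u)=O(u^{-2})$, then
\[
\Theta_{U_0}(R)=\int_0^R2u\,\mu(|x|>u)\,\dd u\le C\log(e+R).
\]
The same bound holds if $x^2/\log(e+|x|)$ is $\mu$-integrable, because
\[
\min(x^2,R^2)\le\log(e+R)\,\frac{x^2}{\log(e+|x|)}.
\]
In both cases $U_0\in L^{2-}$ and \eqref{eq:osgood} holds.

For the last claim, apply Theorem \ref{thm:non} with $\Theta(R)=\log^{1+\varepsilon/2}(e+R)$. By \eqref{eq:lambda},
\[
\int\frac{x^2}{\log^{1+\varepsilon}(e+|x|)}\,\mu_0(\dd x)\le C\sum_n2^{-n(1+\varepsilon)}\lambda_n\le C\sum_n2^{-n\varepsilon/2}<\infty .
\]

\subsubsection*{Free geometric Brownian motion}

Suppose that, in addition to \ref{A1} and \ref{A2}, the kernel $\sigma$ is Lipschitz on $\R^2$. This is the case for
\[
dU_t=aU_t\,\dd t+U_t\,\dd W_t+\dd W_t\,U_t
\]
and for the example with nonlinear drift in \cite[Section 5]{WY1}. Then \eqref{eq:K} improves to $|\partial_xK|\le C\jb x^{-1/2}$, and the proof of Proposition \ref{prop:stab} gives $\dot D\le CD$. So the conclusions of Theorem \ref{thm:well} hold for every self-adjoint $U_0\in L^{2-}(\A_0)$, without \eqref{eq:osgood}. The obstruction in Theorem \ref{thm:non} thus comes from multiplying an oscillating coefficient on one side of the noise by an unbounded coefficient on the other.

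\subsubsection*{The limiting equation for matrix models}

In \cite[Theorem 1.10]{WY2}, the limits of the empirical spectral measures of matrix SDEs are shown to satisfy \eqref{eq:trace} for $f(x)=(z-x)^{-1}$, under a second moment bound on the initial matrices. Convergence is then deduced in \cite[Corollary 1.11]{WY2} from the assumption that this equation has a unique solution. By Proposition \ref{prop:ito} and Theorem \ref{thm:non}, for the coefficients of \eqref{eq:sine} it has infinitely many solutions starting from $\mu_0$. So this uniqueness can fail as soon as the second moment is replaced by the moments of all orders below two, although the SDE is well posed for every matrix size.

\begin{thebibliography}{99}

\bibitem{BS1} P. Biane and R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, \textit{Probab. Theory Related Fields} 112 (1998), 373--409.

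\bibitem{BS2} P. Biane and R. Speicher, Free diffusions, free entropy and free Fisher information, \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001), 581--606.

\bibitem{CD} M. Capitaine and C. Donati-Martin, Free Wishart processes, \textit{J. Theoret. Probab.} 18 (2005), 413--438.

\bibitem{Connes} A. Connes, Classification of injective factors, \textit{Ann. of Math.} 104 (1976), 73--115.

\bibitem{Davies} E. B. Davies, \textit{Spectral Theory and Differential Operators}, Cambridge University Press, 1995.

\bibitem{EJ} H. El Jeddaoui, McKean--Vlasov flights without moments: well-posedness, propagation of chaos and a critical threshold for law-dependent jumps, arXiv:2611.02859.

\bibitem{Erny} X. Erny, Well-posedness and propagation of chaos for McKean--Vlasov equations with jumps and locally Lipschitz coefficients, arXiv:2102.06472.

\bibitem{JKN} D. A. Jekel, T. A. Kemp and E. A. Nikitopoulos, Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$, arXiv:2609.23948.

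\bibitem{Kargin} V. Kargin, On free stochastic differential equations, \textit{J. Theoret. Probab.} 24 (2011), 821--848.

\bibitem{Le} K. L\^e, Stochastic sewing in Banach spaces, \textit{Electron. J. Probab.} 28 (2023).

\bibitem{PS} D. Potapov and F. Sukochev, Operator-Lipschitz functions in Schatten--von Neumann classes, \textit{Acta Math.} 207 (2011), 375--389.

\bibitem{RX} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality, \textit{Ann. Probab.} 44 (2016), 867--882.

\bibitem{Sch} M. Scheutzow, Uniqueness and non-uniqueness of solutions of Vlasov--McKean equations, \textit{J. Austral. Math. Soc. Ser. A} 43 (1987), 246--256.

\bibitem{Vishik} M. Vishik, Instability and non-uniqueness in the Cauchy problem for the Euler equations of an ideal incompressible fluid. Part I, arXiv:1805.09426.

\bibitem{WY1} J. Wei and Z. Yin, Well-posedness and stationary distribution of free stochastic differential equations, arXiv:2606.31528.

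\bibitem{WY2} J. Wei and Z. Yin, Matrix approximation of free stochastic differential equations, arXiv:2612.18397.

\bibitem{Yud} V. I. Yudovich, Uniqueness theorem for the basic nonstationary problem in the dynamics of an ideal incompressible fluid, \textit{Math. Res. Lett.} 2 (1995), 27--38.

\end{thebibliography}

\end{document}
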